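\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbb A}
\newcommand{\bL}{\mathbb L}
\newcommand{\bS}{\mathbb S}
\newcommand{\cH}{\mathcal H}

\begin{document}

\begin{center}
{\bf\Large Sharp Sample Complexity of Causal Effects in\\[4pt] Dense Functional Linear DAGs of Fixed Depth}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
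We determine how many subjects are needed to learn a causal effect between two of $p$ random functions when the graph is unknown and may be dense. We consider centered linear additive noise models of fixed depth, with error covariance operators of equal norm and a conditional covariance gap between layers, under boundedness, smoothness and non-collinearity conditions. Suppose that the layers in a set $\bA$ are intervened on, the cause lying in the first of them and the outcome after the last. The minimax sample size for a small fixed accuracy is then of order
\[
p^{1-1/k},\qquad k=\sum_{a\in\bA}2^{a-1}.
\]
Thus $k=2^{a-1}$ for a total effect from layer $a$, and $k=2^{b-1}-2^{a-1}$ for a direct effect from layer $a$ on layer $b$. Orienting an edge that leaves layer $a$ costs as much as a total effect from that layer. The upper bounds are attained in polynomial time from two noisy measurements per curve. The lower bounds require the norm bound to exceed a constant depending on the depth, and the gap to be at most one. They hold already for scalar Gaussian models with unit error variances. For scalar models we also obtain the minimax rate at every sample size.
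\end{abstract}

\section{Introduction}\label{sc_in}

Brain recordings, gene expression studies and clinical monitoring yield many curves per subject, often for few subjects. One would like to know which curves drive which, and by how much. When a curve may receive small inputs from a large share of the others, its regression on its parents cannot be learned from far fewer subjects than nodes. This leaves open which individual causal questions can still be answered, and from how many subjects.

Equal error variances identify a linear structural equation model (Peters and B\"uhlmann, 2014), and an ordering can be read from conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019; Park, 2020), one layer at a time if desired (Gao et al., 2020). For $p$ Gaussian nodes with at most $q$ parents each, and coefficients bounded away from zero, Gao et al.\ (2022) obtained the optimal sample size $q\log(p/q)$; see also Daskalakis et al.\ (2025). This is linear in $p$ when $q$ is proportional to $p$. Directed acyclic graphs (DAGs) for random functions were studied by Lee and Li (2022), Zhou et al.\ (2023) and Yang et al.\ (2024). Our starting point is Li and Tan (2026), who order functional nodes by the norms of their conditional covariance operators. Their ordering step uses no sparsity, but their theory has fixed $p$, fully observed curves, and an error bound containing $p^2/\sqrt n$. They raise diverging $p$ and discrete observation as open questions.

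In regression, a residual variance can be estimated from fewer observations than covariates. With known covariance the threshold is $\sqrt p$ (Verzelen and Villers, 2010; Dicker, 2014). With unknown covariance, Kong and Valiant (2018) approximate the inverse covariance matrix by a polynomial and estimate that polynomial without bias. They obtain upper and lower bounds whose exponent tends to one as the target error tends to zero. Related statistics occur in the theory of higher-order influence functions (Robins et al., 2008).

In this article, we take up both questions of Li and Tan for linear models of fixed depth, under Assumptions~\ref{as1}--\ref{as3} below. The exponent then does not depend on the target error, and it obeys a simple rule. \emph{Let $k$ be the integer whose binary digits mark the layers intervened on. The effect needs order $p^{1-1/k}$ subjects.} Our first contribution is a procedure that attains this sample size without knowing the graph or the error covariance operators. It needs four moments and two noisy measurements per curve. It also recovers the ordering and all strong edges, at the price of a logarithmic factor.

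Our second and main contribution is a lower bound that matches up to a constant factor for every set of layers, provided the norm bound of the model class is large enough for the depth and the gap is at most one. It applies to all estimators. We construct equal-variance DAGs in which a cause and its outcome are $k$ steps apart in the graph of nonzero covariances. We then prove that random rotations within layers hide such a connection until $n$ is of order $p^{1-1/k}$. Exponents of this form also occur in the approximation of Wishart matrices (Ch\'etelat and Wells, 2019). To our knowledge, the rule for causal effects is new even for scalar nodes.

Section~\ref{sc_model} introduces the model and expresses effects through the covariance operator. Section~\ref{sc_est} describes the procedure, Section~\ref{sc_theo} states the bounds, and Section~\ref{sc_dis} discusses their scope. All proofs are in the appended Supplementary Material.

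\section{Functional Linear Model and Its Identifiability}\label{sc_model}

\subsection{Model and Notations}

Let $\cH=L^2([0,1])$. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|_\HS$ and $\|\cdot\|_\F$ for the Hilbert--Schmidt and Frobenius norms. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. An operator $M$ on $\cH^p$ has blocks $M_{ij}$. Let $\phi_1=1,\phi_2,\dots$ be the trigonometric basis of $\cH$, and let $\Pi_d$ project onto the span of its first $d$ elements.

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a DAG on $\mathbb V=\{1,\dots,p\}$, and suppose that
\begin{equation}\label{eq_model}
X_i=\sum_{j\in\mathrm{pa}(i)}B_{ij}X_j+\epsilon_i,\qquad i\in\mathbb V .
\end{equation}
The $B_{ij}$ are nonzero bounded operators, and we put $B_{ij}=0$ for non-edges. The errors are independent with mean zero and covariance operators $\Gamma_i$. Set
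\[
D=\mathrm{diag}(\Gamma_1,\dots,\Gamma_p),\qquad T=(I-B)^{-1},\qquad N=T-I .
\]
The covariance operator of $\mathbf X=(X_1,\dots,X_p)$ is $\Sigma=TDT^*$.

The \emph{layer} $\ell(i)$ is the number of nodes on a longest directed path ending at $i$, and the \emph{depth} of $\mathbb G$ is $\max_i\ell(i)$. Let $\bL_a=\{i:\ell(i)=a\}$ and $\bS_a=\{i:\ell(i)<a\}$. The coordinate projection of $\cH^p$ onto the nodes of $\bL_a$ is $P_a$, and $P_{>a}$ and $P_{\ge a}$ are defined likewise. Let $\Sigma_a$ be the covariance operator of $\mathbf X-E(\mathbf X\mid\mathbf X_{\bS_a})$. Its $i$th diagonal block is the conditional covariance operator $\Gamma_{i\mid\bS_a}$, which equals $\Gamma_i$ for $i\in\bL_a$.

\begin{defi}[Controlled effects]\label{def_eff}
Let $\bA$ be a nonempty set of layer indices. If $\ell(j)\in\bA$, let $\Theta^\bA_{ij}$ be the sum of the products $B_{iv_s}\cdots B_{v_1j}$ over all directed paths $j\to v_1\to\dots\to v_s\to i$, $s\ge0$, with no $\ell(v_t)$ in $\bA$. If $\ell(j)\notin\bA$, let $\Theta^\bA_{ij}=0$. The pair $(j,i)$ is \emph{admissible} for $\bA$ if $\ell(j)=\min\bA$ and $\ell(i)>\max\bA$. The \emph{degree} of $\bA$ is
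\[
k(\bA)=\sum_{a\in\bA}2^{a-1}.
\]
\end{defi}

For an admissible pair, $\Theta^\bA_{ij}$ is the coefficient of $x_j$ in the mean of $X_i$ under a joint intervention on all nodes in the layers of $\bA$; see Nandy et al.\ (2017) for scalar joint effects. Admissibility loses nothing, because layers before $\ell(j)$, or from $\ell(i)$ on, block no path from $j$ to $i$. For $j\in\bL_a$ and $i\in\bL_b$, the choice $\bA=\{a\}$ gives the total effect $T_{ij}$, and $\bA=\{a,\dots,b-1\}$ gives the direct effect $B_{ij}$. We measure error by
\[
\mathrm{Loss}(\hat\Theta_{ij})=\|(\hat\Theta_{ij}-\Theta^\bA_{ij})\Gamma_j^{1/2}\|_\HS .
\]
This is the root mean squared error of the predicted response when $X_j$ is perturbed by an independent copy of $\epsilon_j$.

A \emph{scalar model} is one in which the errors are constant functions and each $B_{ij}$ is a multiple of $\Pi_1$. It is an ordinary linear structural equation model.

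\subsection{Identifiability via Covariance Polynomials}

The following identities are a layerwise form of Cholesky elimination.

\begin{prop}\label{prop1}
For every layer $a$, and every $\bA$ with $P=\sum_{a\in\bA}P_a$,
\begin{gather}
\Sigma_aP_a=TP_aD,\qquad \Sigma_{a+1}=\Sigma_a-TP_aDT^*,\label{eq_chol}\\
NP=\sum_{a\in\bA}P_{>a}TP_a,\qquad \Theta^\bA=I-(I+NP)^{-1}.\label{eq_theta}
\end{gather}
\end{prop}

\begin{exa}\label{ex1}
In a scalar model with unit error variances, \eqref{eq_chol} reads $TP_a=\Sigma_aP_a$ and $\Sigma_{a+1}=\Sigma_a-\Sigma_aP_a\Sigma_a$. Hence $TP_a$ is a polynomial in $\Sigma$ of degree at most $2^{a-1}$. Each term in the expansion of \eqref{eq_theta} uses each layer of $\bA$ at most once, so $\Theta^\bA$ has degree at most $k(\bA)$. With superscripts indexing layers, the direct effect of the first layer on the third is
\[
B^{31}=\Sigma^{31}-(\Sigma^{32}-\Sigma^{31}\Sigma^{12})\Sigma^{21}.
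\]
\end{exa}

The entries of $\Sigma$ satisfy many relations in this model, so a formula of smaller degree, or a better estimator of another kind, might be expected. Theorem~\ref{th_low} excludes both.

\section{Estimation from Discrete Data}\label{sc_est}

\subsection{Estimating a Covariance Polynomial}\label{sub_poly}

For each of $n$ independent subjects and each node $j$, we observe
\[
(t_j,Y_j),\ (t'_j,Y'_j),\qquad Y_j=X_j(t_j)+\xi_j,\quad Y'_j=X_j(t'_j)+\xi'_j .
\]
The times are uniform on $[0,1]$. The measurement errors have mean zero and a common law. All times and measurement errors are independent of each other and of $\mathbf X$.

Fix $d$, let $\Pi$ apply $\Pi_d$ to each node, and define
\[
Z_j=Y_j\sum_{l\le d}\phi_l(t_j)\phi_l,\qquad Z'_j=Y'_j\sum_{l\le d}\phi_l(t'_j)\phi_l .
\]
We identify the range of $\Pi$ with $\mathbb R^{pd}$. Given $\mathbf X$, the vectors $\mathbf Z$ and $\mathbf Z'$ are independent with mean $\Pi\mathbf X$. Therefore $E(\mathbf Z\mathbf Z'^{\top})=V:=\Pi\Sigma\Pi$. This use of distinct measurements is standard (Yao et al., 2005).

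A \emph{covariance polynomial} of degree at most $k$ is a sum $Q$ of monomials $W_0VW_1\cdots VW_l$, $1\le l\le k$, with known block-diagonal coefficients $W_s$. Take $k$ disjoint batches of subjects, and let $\hat V_s$ be the average of $\mathbf Z\mathbf Z'^\top$ over batch $s$. Replacing the $s$th factor $V$ of each monomial by $\hat V_s$ gives an unbiased estimator $\hat Q$, in the spirit of Kong and Valiant (2018).

We compute an odd number of independent copies of $\hat Q$. For each block $(i,j)$, we keep the copy whose median Frobenius distance to all the copies is smallest, as in Hsu and Sabato (2016). We call it the \emph{median estimate} of $Q_{ij}$. Every polynomial below is estimated from fresh subjects.

\subsection{Layers and Effects}\label{sub_alg}

Let $r$ be an upper bound on the depth. Besides $d$, we use an integer $d_0$ and ridge parameters $\rho_a=\rho^{4^{r-a}}$, $a\le r$, with $0<\rho<1$. These constants are chosen in Section~\ref{app_up} and do not depend on $n$ or $p$. Put $Q_1=V$. Stage $a=1,\dots,r-1$ has three steps.
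\begin{enumerate}
\item For each node $j$ not yet assigned, form the median estimate of $(Q_a)_{jj}$. Let $\hat G_{j,a}$ be the positive part of its symmetrization, and let $s_{j,a}=\|\Pi_{d_0}\hat G_{j,a}\Pi_{d_0}\|_\HS$.
\item Let $\hat\bL_a$ consist of the unassigned nodes with $s_{j,a}\le\min_l s_{l,a}+\tau/2$. Here $\tau$ is the gap in Assumption~\ref{as2}.
\item Let $\hat W_a$ be block-diagonal, with block $(\hat G_{j,a}+\rho_aI)^{-1}$ for $j\in\hat\bL_a$ and zero otherwise. Define the covariance polynomial
\begin{equation}\label{eq_rec}
Q_{a+1}=Q_a-Q_a\hat W_aQ_a .
\end{equation}
\end{enumerate}
The nodes left at the end form $\hat\bL_r$. The operator $\hat W_a$ commutes with $\Pi$, and only its restriction to the range of $\Pi$ enters the computation. The degree of $Q_a$ is at most $2^{a-1}$.

For $\bA=\{a\}$, put $\tilde\Theta_{ij}=(Q_a)_{ij}(\hat G_{j,a}+\rho_aI)^{-1}$. For $|\bA|\ge2$, put
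\begin{equation}\label{eq_tilde}
\tilde N=\sum_{a\in\bA}\hat P_{>a}Q_a\hat W_a,\qquad
\tilde\Theta=I-(I+\tilde N)^{-1}=\sum_{l=1}^{|\bA|}(-1)^{l-1}\tilde N^l,
\end{equation}
where $\hat P_{>a}$ projects onto the nodes unassigned after stage $a$. Since $\hat W_a\hat P_{>b}=0$ for $a\le b$, the layer indices strictly decrease along each nonzero product. This justifies the finite expansion and shows that $\tilde\Theta$ has degree at most $k(\bA)$. In both cases, our estimator $\hat\Theta_{ij}$ is the median estimate of $\tilde\Theta_{ij}$.

\section{Asymptotic Theory}\label{sc_theo}

We fix $r\ge2$, $K\ge1$ and $\beta,\tau>0$, which the procedure may use, and let $n$ and $p$ vary. No bound is placed on the number of parents.

\begin{ass}\label{as1}
The depth is at most $r$, and $\|B\|\le K$. For all $j$ and all $d\ge1$,
\[
E\int_0^1X_j(t)^4\,dt\le K^2,\qquad E\xi_j^4\le K^2,\qquad E\|(I-\Pi_d)X_j\|^2\le Kd^{-2\beta}.
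\]
\end{ass}

\begin{ass}\label{as2}
For an unknown $\gamma$, we have $\|\Gamma_j\|_\HS=\gamma$ for all $j$, and $\|\Gamma_{i\mid\bS_a}\|_\HS\ge\gamma+\tau$ whenever $\ell(i)>a$.
\end{ass}

\begin{ass}\label{as3}
$BDB^*\preceq K^2D$.
\end{ass}

With equal error norms and non-degenerate edges, Proposition~1 of Li and Tan (2026) gives $\|\Gamma_{i\mid\bS_a}\|_\HS>\gamma$ for $\ell(i)>a$. Assumption~\ref{as2} makes the margin uniform. It concerns whole layers, so individual edges may be arbitrarily weak. Assumption~\ref{as3} limits collinearity: no direction receives much more variance from its parents' errors than from its own error. It follows from Assumptions~\ref{as1} and~\ref{as2} in scalar models.

For a dense example, take layers of equal size and a common smooth error law, and join consecutive layers by an orthogonal matrix with no zero entry, tensored with the identity of $\cH$. All three assumptions then hold with constants free of $p$.

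\begin{theo}[Upper bounds]\label{th_up}
For every $\eta>0$ there is $C=C(r,K,\beta,\tau,\eta)$ such that the following hold for all $p$ and $\delta\in(0,1/2)$. The procedures use two measurements per curve and run in time polynomial in $n$ and $p$.
\begin{enumerate}
\item[(a)] Let $\emptyset\ne\bA\subseteq\{1,\dots,r-1\}$ and $n\ge Cp^{1-1/k(\bA)}\log(1/\delta)$. Under Assumptions~\ref{as1}--\ref{as3}, each admissible pair satisfies $P\{\mathrm{Loss}(\hat\Theta_{ij})>\eta\}\le\delta$.
\item[(b)] Let $a<r$ and $n\ge Cp^{1-1/2^{a-1}}\log(1/\delta)$. Under Assumptions~\ref{as1} and~\ref{as2}, there is an estimated ordering such that, for each $j\in\bL_a$ and each $i$ with $\ell(i)>a$, node $j$ precedes node $i$ with probability at least $1-\delta$.
\end{enumerate}
\end{theo}

\begin{rem}
The proof uses Assumption~\ref{as2} only to find the layers, so it can be dropped when they are known. Assumption~\ref{as3} is not used for total effects. No spacing of eigenvalues is required.
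\end{rem}

To state the lower bounds, define
\[
\psi_k(n,p)=n^{-1/2}\max(1,p/n)^{(k-1)/2}.
\]

\begin{theo}[Lower bounds]\label{th_low}
For every $r$ there are positive $K_r$, $p_r$ and $c_r$ with the following property. Let $K\ge K_r$, $\tau\le1$ and $p\ge p_r$. Consider the scalar Gaussian models with unit error variances that satisfy Assumptions~\ref{as1}--\ref{as3}, fully observed on $n$ subjects.
\begin{enumerate}
\item[(a)] Let $\bA\ne\emptyset$, $\max\bA<b\le r$ and $k=k(\bA)$. Fix distinct nodes $j,i$, and restrict to models with $\ell(j)=\min\bA$ and $\ell(i)=b$. For every estimator, some such model has
\[
P\big[\mathrm{Loss}(\hat\Theta_{ij})\ge c_r\min\{1,\psi_k(n,p)\}\big]\ge1/3 .
\]
If $n\le c_rp^{1-1/k}$, no test between $\Theta^\bA_{ij}=0$ and $\|\Theta^\bA_{ij}\Gamma_j^{1/2}\|_\HS=1$ has both worst-case error probabilities below $1/3$. Both statements remain true if all layers are revealed.
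\item[(b)] Let $2\le a<r$ and $n\le c_rp^{1-1/2^{a-1}}$. Suppose that two given nodes are known to be joined by an edge of coefficient one from layer $a$ to layer $a+1$. Every rule for choosing its direction errs with probability at least $1/3$ in some model.
\end{enumerate}
\end{theo}

Thus, for $K\ge K_r$, $\tau\le1$, $\eta<1/2$ and error probability $1/4$, the minimax sample size is of exact order $p^{1-1/k(\bA)}$. Table~\ref{tab1} lists all cases for an outcome in the fourth layer. Among effects on a given outcome, those of the roots are the easiest total effects and the hardest direct effects.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
$\bA$ & Effect on a node of layer 4 & $k(\bA)$ & Sample size\\
\midrule
$\{1\}$ & total, from layer 1 & 1 & $1$\\
$\{2\}$ & total, from layer 2 & 2 & $p^{1/2}$\\
$\{1,2\}$ & from layer 1, with layer 2 held fixed & 3 & $p^{2/3}$\\
$\{3\}$ & total and direct, from layer 3 & 4 & $p^{3/4}$\\
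$\{1,3\}$ & from layer 1, with layer 3 held fixed & 5 & $p^{4/5}$\\
$\{2,3\}$ & direct, from layer 2 & 6 & $p^{5/6}$\\
$\{1,2,3\}$ & direct, from layer 1 & 7 & $p^{6/7}$\\
\bottomrule
\end{tabular}
\caption{Minimax sample sizes up to constant factors, for $K\ge K_r$ and $\tau\le1$.}\label{tab1}
\end{table}

The next result treats the two stages of causal discovery for all nodes at once.

\begin{cor}\label{cor1}
Under Assumptions~\ref{as1}--\ref{as3}, with $C=C(r,K,\beta,\tau,\eta)$, each of the following can be achieved with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] From $Cp^{1-1/2^{r-2}}\log(p/\delta)$ subjects, recover all layers, and hence a topological ordering.
\item[(b)] From $Cp^{1-1/(2^{r-1}-1)}\log(p/\delta)$ subjects, find $\hat{\mathbb E}\subseteq\mathbb E$ that contains every edge with $\|B_{ij}\Gamma_j^{1/2}\|_\HS\ge\eta$.
\end{enumerate}
If $r\ge3$, $K\ge K_r$, $\tau,\eta\le1$ and $\delta<1/3$, neither exponent can be lowered.
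\end{cor}

For scalar models no ridge is needed in the final estimate, and we obtain the full rate.

\begin{cor}\label{cor2}
Over scalar models satisfying Assumptions~\ref{as1} and~\ref{as2}, there is an estimator whose loss is $O_p[\min\{1,\psi_{k(\bA)}(n,p)\}]$, uniformly in $n$, $p$, the model and the admissible pair. This rate is minimax if $K\ge K_r$, $\tau\le1$ and $p\ge p_r$.
\end{cor}

\section{Discussion}\label{sc_dis}

In the models studied here, the cost of a causal effect is set by its degree as a polynomial in the covariance operator. Observing whole curves instead of two noisy values changes the required sample size by at most a constant factor. The constants in our upper bounds grow very quickly with the depth and the accuracy. We make no claim about performance at moderate $p$, and we report no simulations.

Several questions remain. The lower bounds extend to any non-linear class that contains our linear examples, but the upper bounds use linearity. The constant $K_r$ depends on the depth, and we do not determine the exponents for small $K$ or growing $r$. For infinite-dimensional errors, the optimal dependence on $\eta$ is open. So is the sharp logarithmic factor in Corollary~\ref{cor1}.

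\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop1}}

Every edge leads to a later layer. Hence $B$ is nilpotent, $T=\sum_{l\ge0}B^l$, $P_aTP_a=P_a$, and $P_aTP_b=0$ for $a<b$. This gives the formula for $NP$.

The vectors $\mathbf X_{\bS_a}$ and $\boldsymbol\epsilon_{\bS_a}$ determine each other, so $\mathbf X-E(\mathbf X\mid\mathbf X_{\bS_a})=TP_{\ge a}\boldsymbol\epsilon$. Thus $\Sigma_a=TDP_{\ge a}T^*$. Since $P_{\ge a}T^*P_a=P_a$, we obtain \eqref{eq_chol}.

The operator $NP$ sums over all paths of positive length that start in a layer of $\bA$. Split each path at its last interior node in such a layer, if there is one. This gives $NP=\Theta^\bA+\Theta^\bA NP$, which is \eqref{eq_theta}.\qed

\section{Proofs of the Upper Bounds}\label{app_up}

\subsection{Stochastic Error}

The first lemma is a block version of the variance bound of Kong and Valiant (2018).

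\begin{lem}\label{lem_var}
Let Assumption~\ref{as1} hold. Let $Q$ have degree at most $k$ and at most $M$ monomials, with nonrandom coefficients of norm at most $M$. With batches of size $n_0$,
\[
E\|\hat Q_{ij}-Q_{ij}\|_\F^2\le C\psi_k(n_0,p)^2,\qquad C=C(M,k,d,r,K).
\]
For $\zeta>0$ and $\delta<1/2$, there is $C'=C'(M,k,d,r,K,\zeta)$ such that $C'p^{1-1/k}\log(1/\delta)$ subjects suffice for the median estimate of each block to have Frobenius error at most $\zeta$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Independent centered real variables $u_j$ satisfy
\begin{equation}\label{eq_four}
E\Big(\sum_ju_j\Big)^4\le3\Big\{\sum_j(Eu_j^4)^{1/2}\Big\}^2 .
\end{equation}
Since $\epsilon_j=E(X_j\mid\epsilon_j)$, we have $E\|\epsilon_j\|^4\le E\|X_j\|^4\le K^2$. Applying \eqref{eq_four} to $\langle\boldsymbol\epsilon,T^*f\rangle$ gives $E\langle\mathbf X,f\rangle^4\le3K^2\|T\|^4\|f\|^4$.

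Given $\mathbf X$, the variables $Z_j-\Pi_dX_j$ are independent and centered. Their conditional fourth moments $\mu_j$ satisfy $E\mu_j\le C$, because $\|Z_j\|^2\le2dY_j^2$. By \eqref{eq_four} and Cauchy--Schwarz,
\[
E\langle\mathbf Z-\Pi\mathbf X,f\rangle^4\le3E\Big(\sum_j\|f_j\|^2\mu_j^{1/2}\Big)^2\le C\|f\|^4 .
\]
So $E\langle\mathbf Z,f\rangle^4\le C\|f\|^4$. Minkowski's inequality, applied to the rows of a matrix $A$, gives $(E\|A\mathbf Z\|^4)^{1/2}\le C\|A\|_\F^2$. The same holds for $\mathbf Z'$. With $\Delta_s=\hat V_s-V$ and nonrandom $A,A'$, it follows that
\begin{equation}\label{eq_step}
E\|A\Delta_sA'\|_\F^2\le n_0^{-1}E\big(\|A\mathbf Z\|^2\|A'^\top\mathbf Z'\|^2\big)\le Cn_0^{-1}\|A\|_\F^2\|A'\|_\F^2 .
\end{equation}

Expanding $\hat V_s=V+\Delta_s$ writes $\hat Q_{ij}-Q_{ij}$ as a bounded number of terms $A_0\Delta_{s_1}A_1\cdots\Delta_{s_t}A_t$. Here $1\le t\le k$, the $s_l$ are distinct, and the $A_l$ are nonrandom with bounded operator norm. The matrices $A_0$ and $A_t$ have rank at most $d$, and the others have rank at most $pd$. Applying \eqref{eq_step} conditionally, from right to left, bounds the mean square of the term by $Cp^{t-1}/n_0^t\le C\psi_k(n_0,p)^2$. This proves the first claim.

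For $n_0\ge C_0p^{1-1/k}$ with $C_0\ge1$, we have $\psi_k(n_0,p)^2\le1/C_0$. Take $C_0$ so large that each copy is within $\zeta/3$ of $Q_{ij}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of $J$ copies are this close, except with probability $e^{-J/8}$. In that case the selected copy is within $2\zeta/3$ of more than half of the copies, and so within $\zeta$ of $Q_{ij}$.
\end{proof}

The polynomials of Section~\ref{sub_alg} have a bounded number of monomials, and $\|\hat W_a\|\le1/\rho_1$ always. Since fresh subjects are used, Lemma~\ref{lem_var} applies to them conditionally on the earlier stages.

\subsection{Propagation of Errors}

In this subsection and the next, $C$ and the constants in $O(\cdot)$ depend only on $r$ and $K$, and $O(\cdot)$ refers to the operator norm. We first choose $d_0$ large, then $\rho$ small, and then $d$ large. In particular we require
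\begin{equation}\label{eq_tune}
6\sqrt{d_0}\,\rho^3+2Kd_0^{-\beta}\le\tau/5,\qquad 2Kd^{-\beta}\le\rho_1^3 .
\end{equation}
Both $\Gamma_j$ and $\Gamma_{j\mid\bS_a}$ are dominated by the covariance operator of $X_j$. Assumption~\ref{as1} and Cauchy--Schwarz therefore give, for every $l\ge1$,
\begin{equation}\label{eq_trunc}
\|\Gamma_{j\mid\bS_a}-\Pi_l\Gamma_{j\mid\bS_a}\Pi_l\|_\HS\le2Kl^{-\beta},\qquad
\|\Gamma_j^{1/2}(I-\Pi_l)\|_\HS^2\le Kl^{-2\beta}.
\end{equation}
Put $F=\sum_aP_aD(D+\rho_aI)^{-1}$. Block-diagonality and the spectral theorem give $\|F\|\le1$ and
\begin{equation}\label{eq_ridge}
\|(I-\Pi)D^{1/2}\|\le\rho_1^3,\qquad\|P_a(I-F)D\|\le\rho_a,\qquad\|(I-F)D^{1/2}\|\le\sqrt\rho .
\end{equation}
Call stage $a$ \emph{accurate at $j$} if the median estimate of $(Q_a)_{jj}$ has error at most $\rho_a^3$. Call it \emph{accurate} if this holds at every unassigned node.

\begin{lem}\label{lem_prop}
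Let Assumptions~\ref{as1} and~\ref{as2} and \eqref{eq_tune} hold, with $\rho$ small enough in terms of $r$ and $K$. Suppose that all stages before $a$ are accurate. Then $\hat\bL_c=\bL_c$ for $c<a$, and
\begin{equation}\label{eq_Q}
\|Q_a-\Pi\Sigma_a\Pi\|\le\rho_a^3,\qquad Q_aP_a=\Pi TP_aD+O(\rho_a^3).
\end{equation}
If stage $a$ is accurate at $j\notin\bS_a$, then
\begin{equation}\label{eq_G}
\|\hat G_{j,a}-\Gamma_{j\mid\bS_a}\|\le6\rho_a^3,\qquad\big|s_{j,a}-\|\Gamma_{j\mid\bS_a}\|_\HS\big|\le\tau/5 .
\end{equation}
If stage $a$ is accurate, then $\hat\bL_a=\bL_a$ and
\begin{equation}\label{eq_QW}
Q_a\hat W_a=\Pi TP_aF+O(\rho_a).
\end{equation}
\end{lem}

\begin{proof}
We use induction on $a$. The first bound in \eqref{eq_Q} is trivial for $a=1$. For any $a$ it implies the second, by \eqref{eq_chol} and \eqref{eq_ridge}.

If stage $a$ is accurate at $j$, the median estimate is within $3\rho_a^3$ of $\Gamma_{j\mid\bS_a}$, by \eqref{eq_tune}, \eqref{eq_trunc} and \eqref{eq_Q}. Symmetrizing does not increase this error. The resulting eigenvalues are at least $-3\rho_a^3$, so taking the positive part adds at most $3\rho_a^3$. This gives the first bound in \eqref{eq_G}. The second follows from \eqref{eq_tune} and \eqref{eq_trunc} with $l=d_0$.

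Now let stage $a$ be accurate. If any node remains, then $\bL_a\ne\emptyset$. Its nodes have scores within $\tau/5$ of $\gamma$, and later nodes have scores at least $\gamma+4\tau/5$. The threshold lies in $[\gamma+0.3\tau,\gamma+0.7\tau]$, so $\hat\bL_a=\bL_a$.

The resolvent identity and \eqref{eq_G} give $\|\hat W_a-P_a(D+\rho_aI)^{-1}\|\le6\rho_a$. Together with $\|\hat W_a\|\le1/\rho_a$ and \eqref{eq_Q}, this proves \eqref{eq_QW}. As $Q_a$ is self-adjoint,
\[
Q_a\hat W_aQ_a=(Q_a\hat W_a)(Q_aP_a)^*=\Pi TP_aFDT^*\Pi+O(\rho_a)=\Pi TP_aDT^*\Pi+O(\rho_a).
\]
By \eqref{eq_chol} and \eqref{eq_rec}, $\|Q_{a+1}-\Pi\Sigma_{a+1}\Pi\|\le C\rho_a=C\rho_{a+1}^4$. This is at most $\rho_{a+1}^3$ when $\rho\le1/C$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_up}}

By Lemma~\ref{lem_var} and a union bound, stage $c$ is accurate with probability at least $1-\delta/(4r)$ from order $p^{1-1/2^{c-1}}\log(4rp/\delta)$ subjects. If $2^{c-1}<k\le2^r$, this is at most a constant times $p^{1-1/k}\log(1/\delta)$. The latter number also suffices when $2^{c-1}=k$, if accuracy is required at only one or two given nodes.

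For (b), list $\hat\bL_1,\dots,\hat\bL_{a-1}$ and then the remaining nodes by increasing $s_{j,a}$. With probability at least $1-\delta$, all stages before $a$ are accurate and stage $a$ is accurate at $i$ and $j$. Then \eqref{eq_G} gives $s_{j,a}<s_{i,a}$.

For (a), write $\Theta=\Theta^\bA$. We first show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq_bias}
\|\tilde\Theta_{ij}\|\le C,\qquad\|(\tilde\Theta_{ij}-\Theta_{ij})\Gamma_j^{1/2}\|\le C\sqrt\rho .
\end{equation}

Suppose $\bA=\{a\}$. We need the stages before $a$ to be accurate, and stage $a$ to be accurate at $j$. Then \eqref{eq_Q} and \eqref{eq_G} give $\tilde\Theta_{ij}=\Pi_dT_{ij}F_{jj}+O(\rho)$. The operator $T_{ij}\Gamma_jT_{ij}^*$ is dominated by the covariance of $X_i$, so $\|(I-\Pi_d)T_{ij}\Gamma_j^{1/2}\|\le\rho_1^3$. Now \eqref{eq_bias} follows from \eqref{eq_ridge}.

Suppose $|\bA|\ge2$. Then $k(\bA)>2^{\max\bA-1}$, so all stages up to $\max\bA$ can be made accurate. By \eqref{eq_theta} and \eqref{eq_QW}, $\tilde N=\Pi NPF+O(\rho)$. In particular $\tilde N$, and by \eqref{eq_tilde} also $\tilde\Theta$, has norm at most $C$. The resolvent identity and $NP(I-\Theta)=\Theta$ give
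\begin{align}
\tilde\Theta-\Theta&=(I-\tilde\Theta)(\tilde N-NP)(I-\Theta)\notag\\
&=-(I-\tilde\Theta)\big\{\Pi NP(I-F)(I-\Theta)+(I-\Pi)\Theta\big\}+O(\rho).\label{eq_res}
\end{align}
The property that $\|D^{1/2}M^*f\|\le c\|D^{1/2}f\|$ for all $f$ is preserved by sums and products of operators $M$, whose constants add and multiply. It holds for $I$ and each $P_a$, and for $B$ by Assumption~\ref{as3}. Since $\Theta$ is a polynomial in these operators, $\Theta D\Theta^*\preceq CD$. Hence $\|M\Theta D^{1/2}\|\le C\|MD^{1/2}\|$ for every bounded $M$. Multiplying \eqref{eq_res} on the right by $D^{1/2}$ and using \eqref{eq_ridge} proves \eqref{eq_bias}.

By Lemma~\ref{lem_var}, order $p^{1-1/k(\bA)}\log(1/\delta)$ further subjects give $\|\hat\Theta_{ij}-\tilde\Theta_{ij}\|\le\sqrt\rho$ with probability at least $1-\delta/2$. Then \eqref{eq_bias} holds for $\hat\Theta_{ij}$ as well. Splitting $\Gamma_j^{1/2}=\Gamma_j^{1/2}\Pi_{d_0}+\Gamma_j^{1/2}(I-\Pi_{d_0})$ and using \eqref{eq_trunc}, we get
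\[
\mathrm{Loss}(\hat\Theta_{ij})^2\le C(d_0\rho+d_0^{-2\beta}).
\]
This is at most $\eta^2$ if $d_0$ is large and then $\rho$ is small. All computations are operations on matrices of size at most $pd$, so the running time is polynomial.\qed

\subsection{Proofs of Corollaries~\ref{cor1} and~\ref{cor2}}

The optimality claims follow from Theorem~\ref{th_low}. For Corollary~\ref{cor1}, take $a=r-1$ in part (b) and $\bA=\{1,\dots,r-1\}$ in part (a) of that theorem.

The sample size in Corollary~\ref{cor1}(a) makes all $r-1$ stages accurate, and Lemma~\ref{lem_prop} gives the layers. For (b), apply Theorem~\ref{th_up}(a) to each set $\{a,\dots,b-1\}$, with accuracy $\eta/8$ and error probability $\delta/(2p^2)$. All degrees are at most $2^{r-1}-1$. For $j\in\bL_a$ and $i\in\bL_b$, include the edge if $\|\hat\Theta_{ij}\hat G_{j,a}^{1/2}\Pi_{d_0}\|_\HS>\eta/2$. Positive operators satisfy $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$. So this statistic differs from $\|B_{ij}\Gamma_j^{1/2}\|_\HS$ by at most $\eta/8+C\{(d_0\rho^3)^{1/2}+d_0^{-\beta}\}$, with $C=C(r,K)$. This is below $\eta/4$ for suitable $d_0$ and $\rho$.

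For Corollary~\ref{cor2}, let $k=k(\bA)$ and fix $\delta$. The common error variance satisfies $\tau/\|T\|^2\le\sigma^2\le K$, so it lies in a known compact subinterval of $(0,\infty)$. If $n$ is below a large constant times $p^{1-1/k}$, then $\psi_k$ is bounded below and the zero estimator suffices.

Otherwise, use a third of the sample to find the layers up to $\max\bA$, or those before $a$ if $\bA=\{a\}$, with probability at least $1-\delta$. Use another third to estimate $\sigma^2$ at one root, taking $j$ itself if $\bA=\{1\}$. After clipping to the known interval, $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. Now form $\tilde\Theta_{ij}$ with $d=1$ and with $\hat\sigma^{-2}$ in place of every $(\hat G_{l,c}+\rho_cI)^{-1}$. It is a polynomial in $\hat\sigma^{-2}$ with bounded coefficients, and by Proposition~\ref{prop1} it equals $\Theta_{ij}$ when $\hat\sigma=\sigma$. Its error is therefore $O_p(n^{-1/2})$. By Lemma~\ref{lem_var}, estimating it from the last third adds $O_p\{\psi_k(n,p)\}$.\qed

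\section{Proof of the Lower Bounds}

All variables here are scalar and Gaussian. We first give the nodes nominal \emph{levels} such that every edge leads to a higher level, and $P_c$ now projects onto level $c$. Identity \eqref{eq_theta} holds for levels by the same proof. Section~\ref{sub_embed} turns the levels into layers.

\subsection{A DAG with Tridiagonal Covariance}

Call a finite sequence of levels \emph{separated} if a larger entry lies between any two equal entries. For a position $v$, let $J(v)$ be the largest interval containing $v$ in which all other levels are smaller than that of $v$. The \emph{flanks} of $v$ are the at most two positions adjacent to $J(v)$. In a separated sequence, the flanks have strictly higher levels than $v$.

\begin{lem}\label{lem_path}
For each separated sequence there is a Gaussian model $x=Bx+\epsilon$ with unit error variances, and edges leading to higher levels, with the following properties.
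\begin{enumerate}
\item[(i)] Its covariance matrix $\Lambda$ is tridiagonal, with ones next to the diagonal, and $\det\Lambda=1$.
\item[(ii)] Column $v$ of $N=(I-B)^{-1}-I$ has entries $\pm1$ at the flanks of $v$, and zeros elsewhere.
\end{enumerate}
\end{lem}

\begin{proof}
Removing $v$ from $J(v)$ leaves two intervals. Each is empty or equals $J(u)$ for a position $u$ of lower level. Choose the diagonal entries of $\Lambda$ in order of increasing level so that every principal submatrix $\Lambda_{J(v)}$ has determinant one. This is possible because that determinant is affine in $\Lambda_{vv}$, with slope equal to the product of the determinants of the two intervals, which is one.

Let row $v$ of $I-B$ be row $v$ of $\Lambda_{J(v)}^{-1}$, padded with zeros. By Cramer's rule its entry at $v$ is one, so the parents of $v$ have lower levels. Its entry at the right end of $J(v)$ is, up to sign, the determinant of the part of $J(v)$ to the left of $v$. That entry is therefore $\pm1$, and the same holds at the left end. Consequently, row $v$ of $(I-B)\Lambda$ equals one at $v$, $\pm1$ at the flanks, and zero elsewhere.

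If $u$ has level at most that of $v$, then $J(u)$ contains no flank of $v$, and it contains $v$ only when $u=v$. So entry $(v,u)$ of $(I-B)\Lambda(I-B)^\top$ is $\mathbf 1\{u=v\}$. By symmetry this matrix is the identity. Hence $\Lambda$ is the covariance of the model, $\det\Lambda=1$, and $(I-B)^{-1}=\Lambda(I-B)^\top$. The last identity gives (ii).
\end{proof}

Let $\mathcal R_0$ be the empty sequence and $\mathcal R_c=(\mathcal R_{c-1},c,\mathcal R_{c-1})$. For example, $\mathcal R_3=(1,2,1,3,1,2,1)$. The sequence $\mathcal R_c$ is separated and has length $2^c-1$. It is the elimination order of cyclic reduction for tridiagonal systems (Buzbee et al., 1970).

\subsection{Random Rotations Hide Long Paths}

Let $(x,y)$ be a centered Gaussian vector of fixed dimension, with positive definite covariance
\[
S_\theta=\begin{pmatrix}S_x&C_\theta\\C_\theta^\top&S_y\end{pmatrix},\qquad\theta\in[0,\pi],
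\]
where $C_\theta$ is continuously differentiable. Give each coordinate of $x$ a level in $\{1,\dots,r\}$. Add $m$ independent $N(0,1)$ padding coordinates to each level, and draw $n$ independent copies of the whole vector.

For each level $c$, draw an independent Haar orthogonal matrix $O_c$. Apply it to the $x$-coordinates and padding coordinates of that level, using the same $O_c$ for all $n$ copies. Leave $y$ unchanged. Let $\mathbb P_\theta$ be the law of the resulting data.

\begin{lem}\label{lem_hide}
Let $m\ge k\ge2$ and $\Delta=S_x-I$. Suppose that
\begin{equation}\label{eq_match}
C_\theta^\top P_{c_0}\Delta P_{c_1}\cdots\Delta P_{c_l}C_\theta\quad\text{does not depend on }\theta
\end{equation}
for all $0\le l\le k-3$ and all levels $c_0,\dots,c_l$. Then
\[
\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le C|\theta-\theta'|\,(n^k/m^{k-1})^{1/2},
\]
where $C$ does not depend on $n$ or $m$.
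\end{lem}

\begin{proof}
We replace the score by a random variable with small variance that acts in the same way on rotation-invariant statistics.

\emph{Step 1: reduction to Gram matrices.} Let $\mathbf W_c$ be the unrotated data of level $c$, with one row per coordinate and $n$ columns. Let $\mathbf y$ be the vector of all observations of $y$. Put $\mathcal T=\{(\mathbf W_c^\top\mathbf W_c)_c,\mathbf y\mathbf y^\top\}$.

The law $\mathbb P_\theta$ is unchanged if $\mathbf y$ is multiplied by an independent random sign, because the Gaussian law is symmetric and $-O_c$ is again Haar. Given the unrotated data, the law of the rotated and randomly signed data depends only on $\mathcal T$. It therefore suffices to compare the laws of $\mathcal T$.

The characteristic function of $\mathcal T$ is $\varphi_\theta=E_\theta(\chi)$, where $\mathrm i=\sqrt{-1}$,
\[
\chi=\exp\Big[\frac{\mathrm i}2\Big\{\sum_c\tr(\Xi_c\mathbf W_c^\top\mathbf W_c)+\mathbf y^\top\Xi_y\mathbf y\Big\}\Big],
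\]
and the matrices $\Xi_c$ and $\Xi_y$ are real and symmetric.

\emph{Step 2: a Gaussian identity.} For $w\sim N(0,S)$, put $H=S^{-1}(ww^\top-S)S^{-1}$. Gaussian integration gives, for real symmetric $\Xi$,
\begin{equation}\label{eq_gauss}
E(e^{\mathrm iw^\top\Xi w/2}H)=E(e^{\mathrm iw^\top\Xi w/2})\,R,\qquad R=S^{-1}(S^{-1}-\mathrm i\Xi)^{-1}S^{-1}-S^{-1}.
\end{equation}
The matrix $R=\mathrm i\Xi(I-\mathrm iS\Xi)^{-1}$ is symmetric and satisfies $R=\mathrm i\Xi(I+SR)$. For a padding row $g\in\mathbb R^n$ of level $c$, identity \eqref{eq_gauss} holds with $gg^\top-I$ in place of $H$ and $\Psi_c=\mathrm i\Xi_c(I-\mathrm i\Xi_c)^{-1}$ in place of $R$.

From now on, $H$ and $R$ refer to the vector $w$ of all $n$ observations of $(x,y)$. Thus $S=S_\theta\otimes I_n$ and $\Xi=\mathrm{diag}(\Xi_x,\Xi_y)$, with $\Xi_x=\sum_cP_c\otimes\Xi_c$. We suppress the factors $\otimes I_n$, and a dot denotes $d/d\theta$. The score is $\tr(\dot C_\theta^\top H_{xy})$, so
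\begin{equation}\label{eq_der}
\dot\varphi_\theta=\varphi_\theta\tr(\dot C_\theta^\top R_{xy}).
\end{equation}

\emph{Step 3: cancellation.} Put $\Psi=\sum_cP_c\otimes\Psi_c$. The $(x,y)$ block of $R=\mathrm i\Xi(I+SR)$ reads $(I-\mathrm i\Xi_x)R_{xy}=\mathrm i\Xi_x(C_\theta R_{yy}+\Delta R_{xy})$, that is,
\[
R_{xy}=\Psi(C_\theta R_{yy}+\Delta R_{xy}).
\]
Let $M_l=(\Psi\Delta)^l\Psi$, which is symmetric and free of $\theta$. Iteration gives
\[
R_{xy}=\sum_{l=0}^{k-3}M_lC_\theta R_{yy}+M_{k-2}(C_\theta R_{yy}+\Delta R_{xy}).
\]
The matrix $C_\theta^\top M_lC_\theta$ is the sum of the matrices in \eqref{eq_match}, tensored with $\Psi_{c_0}\cdots\Psi_{c_l}$. For $l\le k-3$ it is constant in $\theta$. Since $M_l$ and $R_{yy}$ are symmetric,
\[
2\tr(\dot C_\theta^\top M_lC_\theta R_{yy})=\tr\Big\{\frac{d(C_\theta^\top M_lC_\theta)}{d\theta}R_{yy}\Big\}=0 .
\]
So \eqref{eq_der} becomes
\begin{equation}\label{eq_der2}
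\dot\varphi_\theta=\varphi_\theta\tr\{\dot C_\theta^\top M_{k-2}(C_\theta R_{yy}+\Delta R_{xy})\}.
\end{equation}

\emph{Step 4: a substitute for the score.} Among the padding rows of each level, choose $k-1$ disjoint groups of size $\lfloor m/(k-1)\rfloor$. Let $A_{s,c}$ be the average of $gg^\top-I$ over group $s$ of level $c$, and put $\hat\Psi_s=\sum_cP_c\otimes A_{s,c}$. Define the real random variable
\[
U_\theta=\tr\{\dot C_\theta^\top\hat\Psi_1\Delta\hat\Psi_2\cdots\Delta\hat\Psi_{k-1}(C_\theta H_{yy}+\Delta H_{xy})\},
\]
which does not involve $\Xi$. The groups and $w$ are independent, $\chi$ factorizes over the padding rows and $w$, and $U_\theta$ is linear in each $\hat\Psi_s$ and in $H$. Hence \eqref{eq_gauss} and \eqref{eq_der2} give $E_\theta(\chi U_\theta)=\dot\varphi_\theta$.

Integrate in $\theta$ and use the uniqueness of Fourier transforms of finite signed measures. For every Borel set $\mathcal B$,
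\begin{equation}\label{eq_signed}
P_{\theta'}(\mathcal T\in\mathcal B)-P_\theta(\mathcal T\in\mathcal B)=\int_\theta^{\theta'}E_t\big(U_t\mathbf 1\{\mathcal T\in\mathcal B\}\big)\,dt .
\end{equation}

\emph{Step 5: the second moment.} The variable $U_\theta$ is a combination of a bounded number of terms $\tr(A_1\cdots A_k)$, with bounded coefficients. In each term the $n\times n$ factors are independent. For $s<k$, $A_s$ is one of the $A_{s,c}$, and $A_k$ is a block of $H$.

A standard Gaussian vector $g$ satisfies $\mathrm{Var}(g^\top Mg)\le2\|M\|_\F^2$, and $\|S_\theta^{-1}\|$ is bounded on $[0,\pi]$. So, for nonrandom $M$ and $s<k$,
\[
E\{\tr(MA_s)\}^2\le Cm^{-1}\|M\|_\F^2,\qquad E\{\tr(MA_k)\}^2\le C\|M\|_\F^2 .
\]
Applying the first bound to each entry of $MA_s$ gives $E\|MA_s\|_\F^2\le C(n/m)\|M\|_\F^2$. Starting from $\|I_n\|_\F^2=n$, we obtain
\[
E\{\tr(A_1\cdots A_k)\}^2\le CE\|A_1\cdots A_{k-1}\|_\F^2\le Cn(n/m)^{k-1}.
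\]
The lemma follows from \eqref{eq_signed} and Cauchy--Schwarz.
\end{proof}

\subsection{Turning Levels into Layers}\label{sub_embed}

Suppose that $(x,y)$ follows a linear model with unit error variances and edges leading to higher levels. Suppose also that its size and coefficients are bounded in terms of $r$. Pad and rotate it as above, and condition on the rotation $O$.

The result is again such a model, since $O\epsilon$ is standard Gaussian and $O$ commutes with every $P_c$. Its coefficient matrix is $OBO^\top$ and its effect matrix is $O\Theta^\bA O^\top$. The operator norm of the coefficients, and the effects between coordinates of $y$, are unchanged. Write this model as $\mathbf x=B'\mathbf x+\boldsymbol\epsilon'$.

Give each node $v$ of level $c\ge2$ its own independent chain $z_{v,1}\to\dots\to z_{v,c-1}$, with unit coefficients and unit error variances. Observe the chains, and observe $X_v=\mathbf x_v+z_{v,c-1}$ in place of $\mathbf x_v$. Nodes of level one are left unchanged. In matrix form $X=\mathbf x+Lz$ with $\|L\|\le1$, so that
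\[
X=B'X+(I-B')Lz+\boldsymbol\epsilon'.
\]
Give $z_{v,l}$ level $l$. The enlarged model has the following properties.
\begin{itemize}
\item Edges lead to higher levels, and each node of level $c\ge2$ has a parent of level $c-1$ with coefficient one. So levels are layers. The variance of such a node given $\bS_a$ is at least $2$ for $a<c$, and Assumption~\ref{as2} holds for $\tau\le1$.
\item The coefficient matrix has norm bounded in terms of $r$, and hence so does the covariance matrix. Viewed as constant curves, the variables satisfy Assumptions~\ref{as1} and~\ref{as3} for $K\ge K_r$.
\item No path from an original node enters a chain, so effects between original nodes are unchanged.
\item The new data are a fixed function of the old data and independent noise. So total variation distances do not increase.
\end{itemize}
With $m=\lfloor p/(2r^2)\rfloor$ and $p\ge p_r$ there are at most $p$ nodes. We add isolated nodes to reach exactly $p$.

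\subsection{Proof of Theorem~\ref{th_low}(a)}

Write $\bA=\{a_1<\dots<a_q\}$ and apply Lemma~\ref{lem_path} to the sequence
\[
\underline{a_1},\ \mathcal R_{a_1-1},\ \underline{a_2},\ \mathcal R_{a_2-1},\ \dots,\ \underline{a_q},\ \mathcal R_{a_q-1},\ \underline b .
\]
Each underlined entry exceeds all earlier entries and all entries of the block that follows it. So the sequence is separated. Its length is $k+1$, and we number the positions $0,\dots,k$.

The only flank of an underlined position other than the last is the next underlined position. By Lemma~\ref{lem_path}(ii), $NP$ maps the unit vector at each such position to plus or minus the unit vector at the next one. It annihilates the last one, since $b\notin\bA$. Expanding \eqref{eq_theta} gives $\Theta^\bA_{k0}=\pm1$.

Write the last structural equation as $x_k=\alpha^\top u+\epsilon_k$, where $u=(x_0,\dots,x_{k-1})$. Let $u'$ be an independent copy of $u$, and define
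\[
x_k^\theta=\cos\theta\,\alpha^\top u+\sin\theta\,\alpha^\top u'+\epsilon_k .
\]
Take $j$ to be the node $x_0$ and $i$ to be the node $x_k^\theta$. The controlled effect of $j$ on $i$ is $\pm\cos\theta$, with a fixed sign.

Let $k\ge2$. Put $y=(x_0,x'_0,x_k^\theta)$, and let $x$ consist of positions $1,\dots,k-1$ of both copies. Neither $S_x$ nor $S_y$ depends on $\theta$. With $e_v$ and $e'_v$ the unit vectors of the two copies, the columns of $C_\theta$ are
\[
e_1,\qquad e'_1,\qquad\cos\theta\,e_{k-1}+\sin\theta\,e'_{k-1}.
\]
A product $P_{c_0}\Delta\cdots\Delta P_{c_l}$ acts as the same matrix $M$ on each copy. Since $\Delta$ is tridiagonal, $M_{1,k-1}=M_{k-1,1}=0$ for $l\le k-3$. The matrix in \eqref{eq_match} is therefore $\mathrm{diag}(M_{11},M_{11},M_{k-1,k-1})$, and Lemma~\ref{lem_hide} applies.

For every $k\ge1$, the law of $(u,u',x_k^\theta)$ is a smooth nondegenerate Gaussian family. Pinsker's inequality thus also bounds the total variation distance by $C\sqrt n\,|\theta-\theta'|$. For $k=1$ we use only this bound, and no rotation is needed. After the embedding of Section~\ref{sub_embed}, the two bounds together give
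\[
\mathrm{TV}(\mathbb P_{\pi/2},\mathbb P_{\pi/2-t})\le C_rt/\psi_k(n,p).
\]
Choose $t=\min\{\pi/2,\psi_k(n,p)/(3C_r)\}$. These two laws are mixtures over models in the stated class, all with the same layers. The effect is $0$ under the first and $\pm\sin t$ under the second.

The two error probabilities of any test sum to at least $2/3$. Hence every estimator has loss at least $(\sin t)/2\ge t/\pi$, with probability at least $1/3$, under one of the mixtures and so under one of its components. If $n\le c_rp^{1-1/k}$ with $c_r$ small, then $t=\pi/2$. This gives the testing statement.\qed

\subsection{Proof of Theorem~\ref{th_low}(b)}

Let $k=2^{a-1}$. Apply Lemma~\ref{lem_path} to $\mathcal R_{a-1}$, with positions $1,\dots,k-1$, and put $\Omega=\Lambda^{-1}$. By Cramer's rule, $\Omega_{1,k-1}=(-1)^{k-2}=1$. Let $\omega=(\Omega_{11}+\Omega_{k-1,k-1})/4$.

Let $x$ consist of four independent copies of this model, indexed by superscripts. Let $y=(y_1,y_2)$ have variances $\omega+3/2$ and covariance one. Take the columns of $C_\theta$ to be
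\[
\tfrac12\big(e_1^{(1)}+\cos\theta\,e_{k-1}^{(1)}+\sin\theta\,e_{k-1}^{(2)}\big),\qquad
\tfrac12\big(e_1^{(3)}-\cos\theta\,e_{k-1}^{(3)}+\sin\theta\,e_{k-1}^{(4)}\big).
\]
Then $C_\theta^\top S_x^{-1}C_\theta=\mathrm{diag}(\omega+\frac12\cos\theta,\ \omega-\frac12\cos\theta)$. The covariance of $y$ given $x$ is
\[
\begin{pmatrix}(3-\cos\theta)/2&1\\1&(3+\cos\theta)/2\end{pmatrix},
\]
which is positive definite for all $\theta$.

At $\theta=0$, the variable $y_1$ is a linear function of $x$ plus an independent error of variance one. The variable $y_2$ is $y_1$ plus a linear function of $x$ plus another such error. So $y_1\to y_2$ with coefficient one, and we give these nodes levels $a$ and $a+1$. At $\theta=\pi$ the roles are exchanged.

With $M$ as in the previous proof and $l\le k-3$, the matrix in \eqref{eq_match} is $\frac14(M_{11}+M_{k-1,k-1})I_2$. Lemma~\ref{lem_hide} gives $\mathrm{TV}(\mathbb P_0,\mathbb P_\pi)\le C_r(n^k/p^{k-1})^{1/2}$.

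In Section~\ref{sub_embed}, give both $y_1$ and $y_2$ chains of length $a-1$, so that the transformation of the data is the same under both hypotheses. The node of level $a+1$ already has a parent of level $a$ with coefficient one, so all the listed properties persist. For $n\le c_rp^{1-1/k}$ with $c_r$ small, the total variation distance is at most $1/3$. Every rule then errs with probability at least $1/3$ in some model.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Buzbee, B. L., Golub, G. H. and Nielson, C. W. (1970). On direct methods for solving Poisson's equations. \emph{SIAM J. Numer. Anal.} 7.
\item Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika} 106.
\item Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47.
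\item Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.
\item Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. \emph{NeurIPS}; arXiv:2006.11970.
\item Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. \emph{AISTATS}; arXiv:2201.10548.
\item Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}; arXiv:1707.04673.
\item Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}; arXiv:1805.01626.
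\item Lee, K.-Y. and Li, L. (2022). Functional structural equation model. \emph{J. R. Stat. Soc. B} 84.
\item Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.
\item Nandy, P., Maathuis, M. H. and Richardson, T. S. (2017). Estimating the effect of joint interventions from observational data in sparse high-dimensional settings. \emph{Ann. Statist.} 45.
\item Park, G. (2020). Identifiability of additive noise models using conditional variances. \emph{J. Mach. Learn. Res.} 21.
\item Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. \emph{Ann. Statist.} 38.
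\item Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100.
\item Zhou, F., He, K., Wang, K., Xu, Y. and Ni, Y. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. \emph{Biometrics} 79; arXiv:2210.12832.
\end{list}

\end{document}
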